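# The Optimal Rank of Block Low-Rank Approximations for Matrix-based Rényi's Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-based Rényi's $\alpha$-order entropy is computed from the spectrum of an $n\times n$ kernel matrix. To lower its cost, Gong et al. divide the samples into $c$ clusters and truncate every off-diagonal block to rank $k$. The rank required by their guarantee grows exponentially with the dimension. We determine the best possible dimension-free guarantee for infinitely divisible kernels, allowing the best balanced partition, in the range $\sqrt{\ln n}\ll\ln c\ll\ln n$. For $1<\alpha\le2$, rank $k=n/c^{2+o(1)}$ is necessary and sufficient to preserve the entropy. The same law holds for every $\alpha>1$ in relative Schatten-$\alpha$ error. For $\alpha<1$ the required rank is $\Theta(n/c)$, so only a constant factor can be saved. Our construction also gives approximations of polynomially subquadratic size for every $\alpha>1$, at any dimension and bandwidth. In contrast, a block-diagonal matrix plus a single low-rank matrix can save at most a factor $e^{O(\sqrt{\ln n})}$ in the worst case.

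## I. Introduction

Entropy and mutual information are common objectives in feature selection and representation learning, where the density of the data is rarely available. Matrix-based Rényi's entropy [1], [2] replaces the density by the eigenvalues of a normalized kernel matrix. It therefore applies to high-dimensional data, at the price of handling $n^2$ matrix entries.

Gong, Dong, Yu and Dong [3] reduce this price in two ways. They estimate the entropy from matrix-vector products, whose number was later optimized in [4]. Building on [5], they also make each product cheaper through a block low-rank approximation of size $O(n^2/c+nck)$. Their error bound for this second step [3, Corollary 1] decays like $k^{-1/d}$ in dimension $d$ and involves the inverse of the smallest eigenvalue. On empirical grounds they recommend $c\approx n^{1/4}$ and $k\approx\sqrt n$.

Related work does not say how far this bound can be improved. The format is known from sparse direct solvers [6], and a variant with shared bases is studied in [7]. The rank bounds of [8] depend on the dimension and the diameter of the data. Scatterbrain [9] combines hashing with a low-rank term and proves its advantage in a generative cluster model. Indyk et al. [10] obtain subquadratic Gaussian kernel products when the entries sum to $O(n)$. To our knowledge, neither a nontrivial worst-case guarantee independent of the geometry, nor a matching lower bound over all partitions, was known for the format of [3].

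We provide both. Our contributions are as follows.

- For $\alpha>1$, we construct a kernel matrix on the hypercube that defeats every balanced partition when $c$ and $n/(c^2k)$ both exceed $e^{C\sqrt{\ln n}}$. If both are powers of $n$ and $\alpha\le2$, the entropy error is $\Omega(\log n)$ bits.
- For $\alpha<1$, we show that size $\Omega(n^2)$ is necessary. We also show this for $\alpha=2$ if the partition is chosen by $k$-means, as in [3].
- For $\alpha>1$ and any $\theta>0$, we give a hashing-based partition for which rank $n/c^{2-\theta}$ yields entropy error $O(1/c)$, for $c$ up to a small power of $n$.
- We show that the exponent $1/2$ in the condition $\ln c\gg(\ln n)^{1/2}$ cannot be lowered in a lower bound valid for all $\alpha>1$.

These results concern the size of the approximation, and hence the cost of a product. We do not study the time needed to build it.

## II. Preliminaries

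**Definition 1.** Let $\mathcal K_n$ be the set of matrices with entries $K_{ij}=e^{-D_{ij}}$, where $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2$ for points $\mathbf x_1,\dots,\mathbf x_n$ in a Euclidean space of any dimension.

By Schoenberg's theorem [11], these are exactly the infinitely divisible matrices with unit diagonal and positive entries. Infinite divisibility is the standing assumption in the definition of the entropy [1]. The class includes Gaussian and Laplacian kernels at every bandwidth.

We use normalized Schatten norms $\|X\|_p=(\frac1n\sum_i\sigma_i(X)^p)^{1/p}$, which are nondecreasing in $p$. Thus $\|X\|_\infty$ is the operator norm, and $\|X\|_F=\sqrt n\|X\|_2$. Every $K\in\mathcal K_n$ has $\|K\|_1=1$. The entropy is

$$S_\alpha(X)=\frac1{1-\alpha}\log_2\sum_i\Big|\frac{\lambda_i(X)}n\Big|^\alpha=\log_2n+\frac\alpha{1-\alpha}\log_2\|X\|_\alpha. \tag{1}$$

For $X=K$ this is the usual entropy of $G=K/n$. The absolute values extend it to block low-rank approximations, which may be indefinite. For $\alpha>1$ and $\epsilon<1$, (1) gives

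$$\|K-X\|_\alpha\le\epsilon\|K\|_\alpha\quad\Longrightarrow\quad|S_\alpha(K)-S_\alpha(X)|\le\frac{\alpha}{\alpha-1}\,|\log_2(1-\epsilon)|. \tag{2}$$

Throughout, $N=\ln n$ and $A=\|K\|_\alpha$, so $A\ge1$ when $\alpha>1$. We write $[X]_r$ for a rank-$r$ truncated SVD. For $p\ge1$, the map $X\mapsto\|[X]_r\|_p$ is a norm, and every $O$ of rank at most $r$ satisfies [12]

$$\|X-O\|_p\ge\|X\|_p-\|[X]_r\|_p,\qquad\langle X,O\rangle\le\|[X]_r\|_F\|O\|_F. \tag{3}$$

Given a partition $\mathcal V_1,\dots,\mathcal V_c$ of the samples, let $X^{(s,t)}$ be the block with rows $\mathcal V_s$ and columns $\mathcal V_t$. Let $\mathcal P(X)$ be the block-diagonal part of $X$. The map $\mathcal P$ contracts $\|\cdot\|_p$ for $p\ge1$. We call the partition *balanced* if every cluster has at most $2n/c$ points, which ensures the cost $O(n^2/c+nck)$.

**Definition 2** ([3])**.** The block low-rank approximation $\tilde K$ is the symmetric matrix with blocks $\tilde K^{(s,s)}=K^{(s,s)}$ and $\tilde K^{(s,t)}=[K^{(s,t)}]_k$ for $s\ne t$.

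We need two standard tools.

**Lemma 1** (Complex interpolation; see [13])**.** *Let $F$ be a matrix-valued function, bounded and continuous on $0\le\operatorname{Re}\zeta\le1$ and analytic inside. Suppose $\|F(j+iy)\|_{p_j}\le M_j$ for $j=0,1$ and all real $y$, where $1\le p_j\le\infty$. Then for $0\le\vartheta\le1$ and $1/p=(1-\vartheta)/p_0+\vartheta/p_1$,*
$$\|F(\vartheta)\|_p\le M_0^{1-\vartheta}M_1^\vartheta .$$

**Lemma 2** (Small-set expansion [14])**.** *Let $x$ be uniform on $\{0,1\}^d$, and obtain $y$ by flipping each bit independently with probability $(1-\varrho)/2$. If $\mathcal V$ has density $\mu$, then $\mathbb P(x,y\in\mathcal V)\le\mu^{2/(1+|\varrho|)}$.*

The case $\varrho<0$ follows from the usual case $\varrho\ge0$, because the probability is a polynomial in $\varrho$ with nonnegative coefficients.

## III. Limits of Block Low-Rank Approximation: Lower Bounds

### A. Orders Above One

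Clustering is effective at small bandwidth, and low-rank approximation at large bandwidth. On the hypercube there is an intermediate bandwidth at which both fail. Our use of Lemma 2 against all partitions follows the lower bounds for locality-sensitive hashing [15].

**Theorem 1.** *For every $\alpha>1$ there is $a>0$ with the following property. Let $n=2^d$, $2\le R\le n$ and $\omega=\exp(-a(\ln R)^2/d)$. There is $K\in\mathcal K_n$ such that, for every partition into clusters of size at most $n/R$:*

1. *Every $O$ of rank at most $n/R$ satisfies $\|K-\mathcal P(K)-O\|_\alpha\ge(1-2\omega)A$.*
2. *Every such $O$ and every block-diagonal $B$ satisfy $\|K-B-O\|_\alpha\ge\frac12(1-5\omega)A$.*
3. *If $c^2k\le n/R$, then $\|K-\tilde K\|_\alpha\ge(1-2\omega)A$. If moreover $\alpha\le2$, then*
$$S_\alpha(\tilde K)-S_\alpha(K)\ge\frac\alpha{\alpha-1}\log_2\frac1{2\omega}.$$

**Proof.** Put $p=\max(\alpha,2)$, $\vartheta=2\min(1/\alpha,1-1/\alpha)$ and $a=\vartheta/(32p^2)$. Define $\xi\in(0,1)$ and $K$ by

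$$\xi^2=\frac{\ln R}{4p^2d},\qquad K=\begin{pmatrix}1&\xi\\\xi&1\end{pmatrix}^{\otimes d}.$$

This is the kernel matrix of the points $\sqrt{\ln(1/\xi)}\,\{0,1\}^d$. Note that $\omega=R^{-\vartheta\xi^2/8}$ and $\xi^2\le1/(4p^2)$.

*The leading eigenvalues carry little mass.* We have

$$\|K\|_{2p}^{2p}=\Big(\frac{(1+\xi)^{2p}+(1-\xi)^{2p}}2\Big)^d\le\cosh(2p\xi)^d\le e^{2p^2\xi^2d}=R^{1/2}.$$

For $r=\lfloor n/R\rfloor$, the Cauchy–Schwarz inequality gives

$$\|[K]_r\|_p\le(r/n)^{1/(2p)}\|K\|_{2p}\le R^{-1/(4p)}\le\omega. \tag{4}$$

*The diagonal blocks carry little mass.* Let $\operatorname{Re}z=\alpha/2$. The matrix power $K^z$ is the $d$-th tensor power of the $2\times2$ matrix with diagonal entry $b_+$ and off-diagonal entry $b_-$, where $b_\pm=\frac12((1+\xi)^z\pm(1-\xi)^z)$. These numbers satisfy

$$m:=|b_+|^2+|b_-|^2=\frac{(1+\xi)^\alpha+(1-\xi)^\alpha}2\ge1,\qquad\big||b_+|^2-|b_-|^2\big|\le(1-\xi^2)^{\alpha/2}.$$

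Since $m^d=A^\alpha$, the numbers $|(K^z)_{xy}|^2/(nA^\alpha)$ form the joint law in Lemma 2, with $|\varrho|\le1-\xi^2/2$. In particular $2/(1+|\varrho|)\ge1+\xi^2/4$. Summing over clusters of densities $\mu_s\le1/R$ gives

$$\|\mathcal P((K/A)^z)\|_2^2\le\sum_s\mu_s^{1+\xi^2/4}\le R^{-\xi^2/4}.$$

Now apply Lemma 1 with $p_1=2$ and $M_1=R^{-\xi^2/8}$. If $\alpha\le2$, take $F(\zeta)=\mathcal P((K/A)^{\alpha(1-\zeta/2)})$ and $p_0=1$. If $\alpha>2$, take $F(\zeta)=\mathcal P((K/A)^{\alpha\zeta/2})$ and $p_0=\infty$. In both cases we can take $M_0=1$, and $F(\vartheta)=\mathcal P(K)/A$. Hence

$$\|\mathcal P(K)\|_\alpha\le\omega A. \tag{5}$$

Part 1 follows from (3), (4), (5) and $A\ge1$.

For part 2, let $Z$ be diagonal with one independent random sign per cluster. Then $ZBZ=B$ and $\mathbb E\,ZKZ=\mathcal P(K)$. By (5), some $Z$ has $\|K-ZKZ\|_\alpha\ge(1-\omega)A$. For this $Z$, (3) and (4) give

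$$2\|K-B-O\|_\alpha\ge\|(K-ZKZ)-(O-ZOZ)\|_\alpha\ge(1-\omega)A-2\|[K]_{2r}\|_\alpha\ge(1-5\omega)A.$$

For part 3, the matrix $O=\tilde K-\mathcal P(K)$ has rank at most $c^2k\le r$, so part 1 applies. Its nonzero blocks are truncated SVDs of the blocks of $K$, so $\|O\|_F^2=\langle K,O\rangle$. By (3) and (4), $\|O\|_2\le\omega$. When $\alpha\le2$, this and (5) give $\|\tilde K\|_\alpha\le2\omega A$, and (1) finishes the proof. ∎

**Remark 1.** Take $R=e^{C\sqrt N}$ with $C=C(\alpha)$ large. By part 2, relative error $1/4$ requires a cluster size or a rank above $n/R$. A block-diagonal matrix on a balanced partition, plus one low-rank matrix in factored form, therefore needs size $n^2e^{-O(\sqrt{\ln n})}$. Section IV shows that using separate factors for each block, as [3] does, escapes this barrier.

### B. Orders Below One

For $\alpha<1$, the small eigenvalues can dominate the entropy, and a kernel matrix can hold unstructured noise in them.

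**Theorem 2.** *For every $0<\alpha<1$ there is $\epsilon_0>0$ with the following property. For all large $n$ there is $K\in\mathcal K_n$ such that every balanced partition with $c\ge1/\epsilon_0$ clusters and every $1\le k\le\epsilon_0n/c$ give*
$$S_\alpha(\tilde K)-S_\alpha(K)\ge\epsilon_0\qquad\text{and}\qquad\|K-\tilde K\|_1\ge\tfrac1{100}.$$

The proof is in Appendix A. The second inequality shows that the obstruction persists in trace norm, which corresponds to $\alpha=1$.

### C. The $k$-means Partition

The bounds above allow any balanced partition. The particular one used in [3] can do much worse.

**Proposition 1.** *Let $n=cm$ with $c\ge2$ and $m>c\ln n$. There are $n$ points whose optimal $k$-means partition into $c$ clusters is unique and balanced, and for which every $k$ gives*
$$S_2(\tilde K)-S_2(K)\ge\log_2\frac{n^2}{n^2/c+nck}-8.$$

**Proof.** Take $\mathbf x_{s,i}=(\mathbf e_s,\sqrt N\,\mathbf e_i)\in\mathbb R^c\times\mathbb R^m$. Their centered Gram matrix $\Gamma$ has eigenvalue $m$ on the $(c-1)$-dimensional space of centered functions of $s$. Its other eigenvalues are $cN<m$ and $0$.

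Minimizing the $k$-means objective means maximizing $\operatorname{tr}(\Pi\Gamma)$, where $\Pi$ projects onto the centered functions that are constant on clusters. Since $\Pi$ has rank at most $c-1$, the unique optimum groups the points by $s$.

For this partition, every block of $K$ is $1$ or $e^{-2}$ times $(1-n^{-2})I+n^{-2}\mathbf 1\mathbf 1^\top$, a matrix of operator norm at most $2$. Thus $\|\tilde K\|_F^2\le4(n+c^2k)$, while $\|K\|_F^2\ge e^{-4}cn$. Now apply (1). ∎

## IV. Attaining the Limit: A Hashing Approach

We first show that the interactions between distant points have small trace norm. We then place the remaining interactions in a few rows of each block. In this section $\alpha>1$ unless stated otherwise, and

$$\beta=\begin{cases}\min(\alpha,2),&\alpha\le4,\\ \log_2\alpha,&\alpha>4,\end{cases}\qquad\kappa=\frac12\Big(1-\frac1{\min(\alpha,2)}\Big).$$

Let $\mathfrak m(M)$ be the norm of the Hadamard multiplication $X\mapsto M\circ X$ with respect to $\|\cdot\|_1$. It is a norm in $M$, it is submultiplicative under $\circ$, and it equals $1$ when $M$ is positive semi-definite with unit diagonal.

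### A. Distant Interactions

For complex $z$, let $K_z$ have entries $e^{-zD_{ij}}$. For real $z\ge0$ we have $K_z\in\mathcal K_n$, so $\|K_z\|_1=\mathfrak m(K_z)=1$. The next lemma controls complex bandwidths. Its first step is Stein's argument for the analytic continuation of semigroups [16].

**Lemma 3.** *For $K\in\mathcal K_n$ and $|z|\le1$, we have $\|K_{1+z}\|_1\le A\exp(N|2z|^\beta)$.*

**Proof.** First let $\alpha\le2$, and put $\vartheta=2-2/\alpha$. For $z=re^{i\varphi}$ with $|\varphi|\le\pi\vartheta/2=\pi-\pi/\alpha$, consider

$$F(\zeta)=K_{r\exp(i\varphi\zeta/\vartheta)}\circ(K/A)^{\alpha(1-\zeta/2)}.$$

The first factor has entries of modulus at most $1$ throughout the strip, and it lies in $\mathcal K_n$ when $\operatorname{Re}\zeta=0$. So $\|F(iy)\|_1\le1$ and $\|F(1+iy)\|_2\le1$. Since $F(\vartheta)=K_{1+z}/A$, Lemma 1 gives $\|K_{1+z}\|_1\le\|K_{1+z}\|_\alpha\le A$.

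The function $u(z)=\ln(\|K_{1+z}\|_1/A)$ is continuous and subharmonic. It is nonpositive on the sector just treated and on $[-1,0]$. It is at most $N/2$ on the unit disc, where $\|K_{1+z}\|_2\le\sqrt n$.

The rest of the disc consists of two sectors of angle $\pi/\alpha$. A rotation followed by the $\alpha$-th power maps each onto the upper half-disc, sending $z$ to a point $w$ with $|w|=|z|^\alpha$. The bounded harmonic function $\frac2\pi\arg\frac{1+w}{1-w}$ equals $0$ on the diameter and $1$ on the arc, and it is at most $\frac4\pi\arctan|w|$. The maximum principle gives $u(z)\le\frac2\pi N|z|^\alpha$, as required.

For $2<\alpha\le4$, use the case $\alpha=2$ and $\|K\|_2\le A$.

For $\alpha>4$, let $f(w)=\ln\|K_{1-w}\|_2^2$ on $[0,1]$. This function is nondecreasing, and $f(1)=N$. Two applications of Hölder's inequality, with $\|K_{1-w}\|_1=1$, give

$$\|K_{1-w/2}\|_2^2=\tfrac1n\operatorname{tr}(KK_{1-w})\le A\|K_{1-w}\|_{\alpha/(\alpha-1)}\le A\|K_{1-w}\|_2^{2/\alpha}.$$

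Thus $f(w/2)\le\ln A+f(w)/\alpha$, and by induction $f(2^{-j})\le2\ln A+N2^{-j\beta}$. Choose $j$ with $2^{-j-1}<|z|\le2^{-j}$, and use $\|K_{1+z}\|_1\le\|K_{1+z}\|_2\le e^{f(|z|)/2}$. ∎

This growth bound yields a smooth cutoff $\Phi$ between near and distant pairs.

**Lemma 4.** *Let $1\le q\le N$ be an integer, and let $0<\tau\le\frac1{120}q^{1/\beta-1}N^{-1/\beta}$. There is a symmetric matrix $\Phi$ with*
$$0\le\Phi_{ij}\le\min\{1,(4e^{-\tau D_{ij}})^q\},\qquad\mathfrak m(\Phi)\le8^q,\qquad\|K-\Phi\circ K\|_1\le Ae^{-q}.$$

**Proof.** In this proof all powers are entrywise, and $1$ is the all-ones matrix. Put $Y=K_\tau$ and

$$\Phi=\sum_{j<q}\binom{2q}j(1-Y)^j\circ Y^{2q-j},\qquad\Psi=\sum_{j\ge q}\binom{2q}j(1-Y)^{j-q}\circ Y^{2q-j}.$$

The binomial theorem gives the entrywise bounds and the identity $1-\Phi=\Psi\circ(1-Y)^q$. Since $\mathfrak m(Y)=1$ and $\mathfrak m(1-Y)\le2$, both $\mathfrak m(\Phi)$ and $\mathfrak m(\Psi)$ are at most $8^q$. Moreover,

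$$(1-Y)^q\circ K=\int_{[0,\tau]^q}K_{s_1+\dots+s_q}\circ D^q\circ K\,\mathrm ds,$$

so $\|K-\Phi\circ K\|_1\le(8\tau)^q\|D^q\circ K\|_1$.

Up to sign, $D^q\circ K$ is the $q$-th derivative of $K_{1+z}$ at $z=0$. Cauchy's estimate on the circle of radius $\rho=\frac12(q/N)^{1/\beta}$, together with Lemma 3, gives

$$\|D^q\circ K\|_1\le q!\,\rho^{-q}Ae^q\le A\,(2e\,q^{1-1/\beta}N^{1/\beta})^q.$$

The claim follows because $16e^2<120$. ∎

When $A$ is small, few pairs are near. Indeed, $\sum_{ij}K_{ij}\le n\|K\|_\infty\le n^{1+1/\alpha}A\le n^{2-2\kappa}A$, and therefore

$$\#\{(i,j):D_{ij}<\kappa N\}\le n^{2-\kappa}A. \tag{6}$$

### B. The Partition

Algorithm 1 hashes the points into many small cells, using the parity of the hash of Datar et al. [17]. It then assigns whole cells to clusters at random, so a cluster is usually a union of cells far from one another.

> **Algorithm 1: Block low-rank approximation via hashing**
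>
> **Input:** Points $\mathbf x_1,\dots,\mathbf x_n$, order $\alpha>1$, number of clusters $c$, rank $k$.
>
> 1. Set $q=\lceil50\ln c\rceil$. Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_q$ and uniform shifts $b_1,\dots,b_q\in[0,2]$.
> 2. Give point $i$ the string $h_i\in\{0,1\}^q$ with $l$-th bit $\lfloor\langle\mathbf g_l,\mathbf x_i\rangle/\sqrt{\kappa N}+b_l\rfloor\bmod2$.
> 3. Send each string, with all its points, to an independent uniformly random cluster.
> 4. If the partition is not balanced, replace it by any balanced one.
>
> **Return:** $\tilde K$ as in Definition 2.

**Theorem 3.** *For every $\alpha>1$ and $0<\theta<1$ there are $\delta>0$ and $c_0$ with the following property. Let $K\in\mathcal K_n$, $c_0\le c\le n^\delta$ and $k\ge n/c^{2-\theta}$. With probability $1-O(c^{-1/2})$, the output of Algorithm 1 satisfies*
$$\|K-\tilde K\|_\alpha\le\frac Ac,\qquad|S_\alpha(K)-S_\alpha(\tilde K)|\le\frac\alpha{\alpha-1}\Big|\log_2\Big(1-\frac1c\Big)\Big|.$$

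**Proof.** By (2), it suffices to prove the first bound. For any partition,

$$\|K-\tilde K\|_\infty\le c\max_{s\ne t}\sigma_{k+1}(K^{(s,t)}). \tag{7}$$

Since $\sigma_{k+1}(K^{(s,t)})\le\sigma_{k+1}(K)\le n/k\le c^2$, this settles the case $A\ge c^4$.

Suppose $A<c^4$. We will prove $\|K-\tilde K\|_\infty\le1/c$. If $\alpha>2$, then $\|K\|_2<c^4$ and the algorithm is the same as for $\alpha=2$. So we may assume $\alpha\le2$.

*Step 1: Parameters.* Choose $\eta\in(0,1/2)$ whose binary entropy, in nats, is at most $\theta/102$. Since $q\le51\ln c$, a Hamming ball of radius $\eta q$ in $\{0,1\}^q$ has size $\Delta\le c^{\theta/2}$. Set

$$L=1+\frac4{\alpha-1},\qquad p=(e^{-L}/2)^{1/\eta},\qquad\tau=\frac{L+2}{\kappa p^2N}.$$

The hypothesis of Lemma 4 reads $(q/N)^{1-1/\beta}\le\kappa p^2/(120(L+2))$. It holds for small $\delta$, because $q/N\le51\delta$ and $\beta>1$. Fix such a $\delta\le\kappa/18$, and let $\Phi$ be given by that lemma.

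*Step 2: The cells are small.* Given $\mathbf g_l$, the $l$-th bits of $h_i$ and $h_j$ differ with probability $\operatorname{dist}(y,2\mathbb Z)$, where $y=\langle\mathbf g_l,\mathbf x_i-\mathbf x_j\rangle/\sqrt{\kappa N}$. This distance lies between $(1-\cos\pi y)/\pi$ and $|y|$. Hence the bits differ independently, with a probability $p_{ij}$ satisfying

$$\frac{1-e^{-\pi^2D_{ij}/(2\kappa N)}}\pi\le p_{ij}\le\sqrt{\frac{D_{ij}}{\kappa N}}. \tag{8}$$

If $D_{ij}\ge\kappa N$, then $p_{ij}\ge1/4$ and $\mathbb P(h_i=h_j)\le(3/4)^q\le c^{-14}$. By (6), there are at most $n^2c^{-14}$ other pairs. Let $n_u$ be the number of points with string $u$. By Markov's inequality, with probability at least $1-2/c$,

$$\sum_un_u^2\le n^2c^{-13}. \tag{9}$$

*Step 3: Dissimilar strings interact weakly.* Write $u\sim v$ if two strings differ in at most $\eta q$ places. Let $M_{ij}=\mathbb 1[h_i\not\sim h_j]$ and $X=M\circ K$. For each string $v$, with $w$ uniform on $\{0,1\}^q$,

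$$\mathbb 1[h_i\oplus h_j=v]=\mathbb E_w\,(-1)^{w\cdot v}(-1)^{w\cdot h_i}(-1)^{w\cdot h_j}.$$

This matrix therefore has $\mathfrak m\le1$, and so $\mathfrak m(M)\le1+\Delta\le c$.

We claim that for every pair,

$$\Phi_{ij}^2\,\mathbb P(M_{ij}=1)\le e^{-Lq}. \tag{10}$$

If $\tau D_{ij}\ge L+2$, then $\Phi_{ij}\le e^{-Lq}$. Otherwise (8) gives $p_{ij}\le p$, so $\mathbb P(M_{ij}=1)\le2^qp^{\eta q}=e^{-Lq}$.

Split the eigendecomposition as $K=K_{\rm hi}+K_{\rm lo}$ at the threshold $\Lambda=e^{(L-1)q}$. Then $\|K_{\rm hi}\|_1\le A^\alpha\Lambda^{1-\alpha}\le c^8e^{-4q}$ and $\|K_{\rm lo}\|_2^2\le\Lambda$. Now write

$$X=M\circ(K-\Phi\circ K)+M\circ\Phi\circ K_{\rm hi}+M\circ\Phi\circ K_{\rm lo}.$$

By Lemma 4, the first two terms have $\|\cdot\|_1$ at most $c^5e^{-q}$ and $c^9e^{-q}$, respectively. Applying (10) entry by entry gives $\mathbb E\|M\circ\Phi\circ K_{\rm lo}\|_2^2\le e^{-q}$. Since $e^{-q}\le c^{-50}$, we obtain $\mathbb E\|X\|_1\le3c^{-25}$. So with probability at least $1-3c^{-21}$,

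$$\|X\|_1\le c^{-4}. \tag{11}$$

*Step 4: Similar strings occupy few rows of each block.* Fix hash strings satisfying (9) and (11). Each cluster size has mean $n/c$ and variance at most $n^2c^{-13}$. By Chebyshev's inequality, the random partition is balanced with probability at least $1-c^{-10}$.

For $s\ne t$, the number of nonzero rows of $(K-X)^{(s,t)}$ is at most

$$T_{st}=\sum_{u\sim v,\ u\ne v}n_u\,\mathbb 1[u\text{ is sent to }s\text{ and }v\text{ is sent to }t],$$

where the sum is over ordered pairs. Its mean is at most $n\Delta/c^2$. Two summands are independent unless they share a string, and each shares a string with at most $4\Delta$ summands. Hence

$$\operatorname{Var}T_{st}\le n\Delta\cdot4\Delta\max_un_u\le4n^2\Delta^2c^{-13/2}.$$

By Chebyshev's inequality and a union bound, all $T_{st}$ are at most $2n\Delta/c^2$ with probability at least $1-4c^{-1/2}$. This is at most $k/2$ once $c^{\theta/2}\ge4$.

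Each off-diagonal block of $K$ is then a matrix of rank at most $k/2$ plus a block of $X$. By (11),

$$\sigma_{k+1}(K^{(s,t)})\le\frac{n\|X\|_1}{k/2}\le2c^{-2-\theta}\le c^{-2}.$$

Inequality (7) finishes the proof. ∎

**Remark 2.** Taking $\theta=1/2$ and $c=\lfloor n^\delta\rfloor$ gives size $O(n^{2-\delta/2})$ and entropy error $O(n^{-\delta})$. Neither depends on the dimension, bandwidth or condition number. The exponent $\delta$ produced by the proof is small. Some loss near $\alpha=1$ is unavoidable: since $A\le n^{1-1/\alpha}$, the trace-norm bound in Theorem 2 forces $\delta\le1-1/\alpha$ in Theorem 3.

### C. The Optimal Rank

Let $k_\alpha(n,c,\epsilon)$ be the least $k\ge1$ such that every $K\in\mathcal K_n$ has a balanced partition into $c$ clusters with $|S_\alpha(K)-S_\alpha(\tilde K)|\le\epsilon$. Define $k'_\alpha(n,c,\epsilon)$ in the same way, using the requirement $\|K-\tilde K\|_\alpha\le\epsilon\|K\|_\alpha$.

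**Corollary 1.** *Fix $\alpha$ and $0<\epsilon<1$. Let $n\to\infty$ through powers of two, with $\ln c/\sqrt{\ln n}\to\infty$ and $\ln c/\ln n\to0$. Then*
$$k_\alpha=\frac n{c^{2+o(1)}}\quad(1<\alpha\le2),\qquad k'_\alpha=\frac n{c^{2+o(1)}}\quad(\alpha>1).$$
*For $0<\alpha<1$ and $\epsilon<\epsilon_0$, we have $k_\alpha=\Theta(n/c)$.*

**Proof.** Let $\alpha>1$ and fix $0<\theta<1$. By Theorem 3, rank $\lceil n/c^{2-\theta}\rceil$ eventually suffices. Theorem 1 with $R=c^\theta$ has $\omega\to0$, so every $k\le n/c^{2+\theta}$ eventually fails. For $\alpha<1$, use Theorem 2 and the fact that rank $\lceil2n/c\rceil$ is exact. ∎

**Remark 3.** The threshold $c^2k=n$ is where the two terms of the cost $n^2/c+nck$ are equal. The empirical choice $c=n^{1/4}$, $k=\sqrt n$ of [3] lies exactly on it. For $1<\alpha\le2$, Theorem 1 shows that lowering this $k$ by any power of $n$ costs $\Omega(\log n)$ bits in the worst case. Theorem 3 does not reach $c=n^{1/4}$, so we do not prove that this choice suffices.

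Finally, the lower bound does require many clusters.

**Theorem 4.** *Let $\alpha\ge2$ be an even integer, and put $\gamma=(\beta-1)/(2\beta-1)$. Suppose $n,R\to\infty$ with $\ln R=o(N^\gamma)$. Then every $K\in\mathcal K_n$ has a partition into clusters of size at most $n/R$, and a matrix $O$ of rank at most $n/R$, such that $\|K-\mathcal P(K)-O\|_\alpha=o(A)$, uniformly in $K$.*

The proof is in Appendix B. Here $\gamma=1/3$ for $\alpha=2$, and $\gamma\to1/2$ as $\alpha\to\infty$. So the scale $\ln R\approx(\ln n)^{1/2}$ in Theorem 1 cannot be replaced by a smaller power of $\ln n$ for all $\alpha$.

## V. Conclusion

We determined the dimension-free rank of block low-rank approximation for matrix-based Rényi's entropy when $\sqrt{\ln n}\ll\ln c\ll\ln n$. It is $n/c^{2+o(1)}$ for $1<\alpha\le2$ and $\Theta(n/c)$ for $\alpha<1$. For $\alpha>2$ the first law holds in Schatten norm, although our lower bound there does not exclude an inaccurate matrix that happens to have the right entropy. It remains open whether the law extends to $c=n^{1/4}$. For $\alpha=2$, it also remains open where between the exponents $1/3$ and $1/2$ the transition of Theorems 1 and 4 occurs.

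## Appendix

### A. Proof of Theorem 2

Let $W$ be symmetric with zero diagonal and independent uniform signs above the diagonal. Below, $C$ denotes absolute constants. We use three standard facts [18]:

- With probability $1-o(1)$, $\|W\|_\infty\le3\sqrt n$.
- A matrix of independent signs with at most $m$ rows and columns has expected squared operator norm at most $Cm$.
- A convex 1-Lipschitz function of independent signs exceeds its mean by $y$ with probability at most $Ce^{-y^2/C}$ (Talagrand's inequality).

For a fixed balanced partition and $k\ge1$, let

$$f(W)=\Big(\sum_{s<t}\|[W^{(s,t)}]_{k+1}\|_F^2\Big)^{1/2}.$$

This function is convex and 1-Lipschitz, with mean at most $C\sqrt{nck}$. There are at most $n^{n+1}$ choices of partition and $k\le n$. By a union bound, we can fix $W$ with $\|W\|_\infty\le3\sqrt n$ and $f(W)\le C\sqrt{nck}+n^{3/4}$ for all these choices. Set

$$Z=\frac W{20\sqrt n},\qquad K=\tfrac12(I+\mathbf 1\mathbf 1^\top)+Z.$$

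For $i\ne j$ we have $-\ln K_{ij}=a-bW_{ij}$, where

$$a=-\tfrac12\ln\big(\tfrac14-\tfrac1{400n}\big)\ge\ln2,\qquad b=\operatorname{artanh}\tfrac1{10\sqrt n}\le\tfrac1{5\sqrt n}.$$

The matrix $(aI+bW)/2$ is positive definite, and points with this Gram matrix have $D_{ij}=a-bW_{ij}$. Hence $K\in\mathcal K_n$.

Write $\tilde K=\frac12(I+\mathbf 1\mathbf 1^\top)+E$. For $s\ne t$, the block $E^{(s,t)}$ has rank at most $k+1$. The truncated SVD is at least as accurate as the rank-one block $\frac12\mathbf 1\mathbf 1^\top$, so $\|Z^{(s,t)}-E^{(s,t)}\|_F\le\|Z^{(s,t)}\|_F$. Squaring and using (3) gives $\|E^{(s,t)}\|_F\le2\|[Z^{(s,t)}]_{k+1}\|_F$. The diagonal blocks of $E$ are those of $Z$. Therefore

$$\|E\|_2^2\le\frac1c+\frac{f(W)^2}{n^2}\le C(\epsilon_0+n^{-1/2}). \tag{12}$$

The eigenvalues of $Z$ lie in $[-0.15,0.15]$, with mean $0$ and mean square $(1-1/n)/400$. For $|z|\le1/2$, Taylor's theorem gives

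$$(\tfrac12+z)^\alpha\le2^{-\alpha}+\alpha2^{1-\alpha}z-\tfrac12\alpha(1-\alpha)z^2.$$

For $\alpha<1$ the function $\|\cdot\|_\alpha^\alpha$ is subadditive, by Rotfel'd's inequality [12]. It follows that

$$\|K\|_\alpha^\alpha\le n^{\alpha-1}+2^{-\alpha}-\frac{\alpha(1-\alpha)(1-1/n)}{800},\qquad\|\tilde K\|_\alpha^\alpha\ge2^{-\alpha}-\|E\|_2^\alpha.$$

By (12), for small $\epsilon_0$ and large $n$, we have $\|\tilde K\|_\alpha^\alpha/\|K\|_\alpha^\alpha\ge1+\alpha(1-\alpha)/2000$. The entropy bound follows from (1), after decreasing $\epsilon_0$ if necessary. Finally,

$$\|K-\tilde K\|_1\ge\|Z\|_1-\|E\|_2\ge\frac{\|Z\|_2^2}{\|Z\|_\infty}-\|E\|_2\ge\frac1{100}.\qquad∎$$

### B. Proof of Theorem 4

Put $r=\lfloor n/R\rfloor$. If $A\ge R^2$, use singleton clusters and $O=[K]_r$. The error is at most $1+n/(r+1)\le1+R=o(A)$.

Suppose $A<R^2$, and set $q=\lceil6\ln R\rceil$. We use the following result of Charikar et al. [19]. For any $\ell>0$, a finite subset of $\mathbb R^q$ has a random partition into parts of diameter at most $\ell$ that separates any two points $\mathbf y,\mathbf y'$ with probability $O(\sqrt q\,\|\mathbf y-\mathbf y'\|/\ell)$.

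Apply it with $\ell=\sqrt{\kappa N}/3$ to the points $\mathbf y_i=\Gamma\mathbf x_i/\sqrt q$, where $\Gamma$ is a standard Gaussian matrix with $q$ rows. Then $i$ and $j$ are separated with probability $O(\sqrt{qD_{ij}/N})$. If $D_{ij}\ge\kappa N$, they share a cluster with probability at most

$$\mathbb P(\chi_q^2\le q/9)\le(e/9)^{q/2}\le R^{-3}.$$

With (6), this gives $\mathbb E\sum_s|\mathcal V_s|^2\le2n^2R^{-3}$ for large $n$. So all clusters have size at most $n/R$ with probability at least $1-2/R$.

Take $\Phi$ from Lemma 4 with $\tau=\frac1{120}q^{1/\beta-1}N^{-1/\beta}$. Write $K-\mathcal P(K)=E+X$, where $E$ and $X$ consist of the off-diagonal blocks of $\Phi\circ K$ and $K-\Phi\circ K$, respectively. Then $\|X\|_1\le2Ae^{-q}\le2R^{-4}$. Hence $O=[X]_r$ satisfies $\|X-O\|_\infty\le2R^{-3}$.

It remains to bound $E$. We have $0\le E_{ij}\le K_{ij}$ and $\Phi_{ij}\sqrt{D_{ij}}\le4e^{-\tau D_{ij}}\sqrt{D_{ij}}\le2/\sqrt\tau$. Thus $\mathbb E\,E_{ij}\le\varepsilon K_{ij}$, where

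$$\varepsilon^2=O\Big(\frac q{\tau N}\Big)=O\big(q^{2-1/\beta}N^{1/\beta-1}\big)=o(1).$$

Since $\alpha$ is even, $\|E\|_\alpha^\alpha=\frac1n\operatorname{tr}E^\alpha$. Expand this trace as a sum over closed walks, and bound all but one factor of each term by the corresponding entry of $K$. This gives $\mathbb E\|E\|_\alpha^\alpha\le\varepsilon A^\alpha$. By Markov's inequality, some partition satisfies both the size bound and $\|E\|_\alpha\le(2\varepsilon)^{1/\alpha}A$. ∎
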